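# On the inconsistency of the Bernstein–BIC estimator of the variance matrix in bivariate classical measurement error models

Claude

*Autonomous unpublished manuscript*

**Abstract:** When two compactly supported covariates are observed once with additive normal errors, the error variance matrix is identified. Kekeç and Van Keilegom estimate it by maximum likelihood. They model the covariate density as a Bernstein polynomial with nonnegative coefficients on an unknown rectangle and choose its two degrees by BIC, but their asymptotic theory concerns fixed degrees. We study the complete procedure, with no upper bound on the degrees and a positive definite error matrix.

We prove that it is inconsistent for a class of continuous densities that includes $\frac38(x_1^2+x_2^2)$ on $[-1,1]^2$. For a Baire-generic density in $L^1([-1,1]^2)$, the smallest eigenvalue of the estimate tends to zero in probability along a subsequence of sample sizes. If the search is confined to matrices with eigenvalues at least $1/n$, the estimate of a nonzero error correlation tends to $\pm1$ along that subsequence. Under the same restriction, forcing the two degrees to be equal restores consistency for every compactly supported covariate law, and the univariate procedure is consistent as well.

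**MSC2020 subject classifications:** Primary 62G20, 62H12; secondary 62G07.

**Keywords and phrases:** Errors-in-variables, correlated measurement errors, Bernstein polynomials, model selection, inconsistency.

## 1. Introduction

Most corrections for measurement error take the error variance as an input. Without replicates or validation data, this variance has to be recovered from the contaminated observations themselves. We consider the model

$$W=X+U,\qquad U\sim N(0,\Sigma),\qquad \Sigma=\begin{pmatrix}\sigma_1^2&\sigma_{12}\\ \sigma_{12}&\sigma_2^2\end{pmatrix},\tag{1.1}$$

where $X$ is independent of $U$ and has an unknown law with unknown compact support.

In one dimension, [13] show that a support restriction identifies the error variance, and they construct a consistent minimum distance estimator. The problem is severely ill-posed [11]. For bounded normal means, [10] finds the minimax squared error to be of order $(\log\log n/\log n)^2$. A practical likelihood method is due to [1], who approximate the density of $X$ by a Bernstein polynomial. [9] prove identifiability of the bivariate model (1.1) and extend the Bernstein method to it, with a separate degree for each coordinate and both degrees selected by the Bayesian Information Criterion (BIC). Other approaches are reviewed in [3].

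Theorem 3.1 of [9] gives, for fixed degrees and under regularity conditions, $\sqrt n$-convergence to a pseudo-true parameter. The model is identified and Bernstein polynomials approximate every continuous density, so one expects convergence to the true $\Sigma$ once BIC is free to increase the degrees. To our knowledge this has been neither proved nor disproved, even in one dimension.

We show that the expectation is false in two dimensions. The estimator is inconsistent for a quadratic density on a square (Theorem 4.1). For a Baire-generic density on the square, it becomes singular along a subsequence (Theorem 5.1). The cause is the freedom to choose unequal degrees. With equal degrees, or in one dimension, the estimator computed over matrices with eigenvalues at least $1/n$ is consistent for every compactly supported law (Theorem 3.1).

The following heuristic explains the example. A polynomial with an interior zero has no Bernstein representation with nonnegative coefficients. Moving an amount $\delta$ of variance from $U_1$ to $X_1$ leaves the law of $W$ unchanged and fills in the zero. A degree of order $1/\delta$ then suffices in the second coordinate, while the first needs a degree of order $\log n/\log(1/\delta)$ to imitate normal tails. BIC charges for the product of the two degrees, which is smallest when $\delta$ stays away from zero.

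It is known that a flexible model for a nuisance distribution can destroy consistency. [4] give Bayesian examples, and [6] give an example in which a sieve grows too fast. Here the selected model is small and the density of $W$ is estimated at a polynomial rate. Our category argument follows the idea of [5].

Section 2 defines the estimators and bounds the size of the selected model. Section 3 treats equal degrees and develops two lemmas needed later. The counterexample is in Section 4 and the generic result in Section 5. Section 6 discusses the scope of the results.

## 2. Estimation

Throughout, $\Sigma$ is positive definite, the law $P$ of $X$ is supported in $[-R,R]^2$, and $W_1,\dots,W_n$ are independent copies of $W$, whose density is $p$. The estimators do not use $R$.

We write $\|\cdot\|_1$ for the $L^1$ or total variation norm and $\|\cdot\|$ for the spectral norm. The coordinate vectors are $e_1,e_2$, and $E_j=e_je_j^\top$. The variables $Z,Z'$ are standard normal and independent of everything else, and $\phi_s$ is the $N(0,s)$ density. The positive constants $C,c$ may change from line to line, but depend neither on $n$ nor on the fitted parameters. Inequalities involving $n$ are meant for large $n$.

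A *Bernstein law* of degree $m$ on an interval is an affine image of a mixture of the laws $\mathrm{Beta}(k+1,m-k+1)$, $0\le k\le m$. These are the laws of the order statistics of $m+1$ uniform variables. Hence a Bernstein law gives mass at least $4^{-m-1}$ to each quarter of its interval.

A *candidate* is a tuple $\gamma=(m_1,m_2,a,b,\theta,\Gamma)$. Here $a\in[0,\infty)^2$, $b\in\mathbb R^2$, $\Gamma$ is a variance matrix, and $\theta$ is a probability vector of length $M=(m_1+1)(m_2+1)$. Let $(S_1,S_2)$ have the law

$$\sum_{k_1=0}^{m_1}\sum_{k_2=0}^{m_2}\theta_{k_1,k_2}\,\mathrm{Beta}(k_1+1,m_1-k_1+1)\otimes \mathrm{Beta}(k_2+1,m_2-k_2+1).$$

Let $Q_\gamma$ be the law of $(a_1S_1+b_1,a_2S_2+b_2)$ and $q_\gamma$ the density of $Q_\gamma*N(0,\Gamma)$. The criterion of [9] is

$$BIC(\gamma)=(M+6)\log n-2\sum_{i=1}^n\log q_\gamma(W_i).$$

Call $\gamma$ *regular* if $\lambda_{\min}(\Gamma)\ge1/n$. A *BIC estimator* is a measurable choice $\hat\gamma$, with matrix $\hat\Sigma$, such that

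$$BIC(\hat\gamma)\le1+\inf\{BIC(\gamma):\gamma\text{ regular}\}.$$

This covers the exact minimizer over all degrees and over the parameter space of [9], whenever it exists. The estimator is *regular* if $\hat\gamma$ is always regular. A *balanced estimator* minimizes $BIC$ to within 1 among regular candidates with $m_1=m_2$. Regular and balanced estimators exist, because on regular candidates $BIC$ is bounded below and is continuous for fixed degrees.

We first show that BIC never selects a model much larger than one that already fits. The law $P$ need not belong to any of the models, so order consistency results such as [7] do not apply. We use a volume argument on shrunken convex sets, borrowed from the analysis of universal portfolios in [2].

**Lemma 2.1.** *Let $\gamma_n^\circ$ be nonrandom regular candidates with $M^\circ\le(\log n)^2$ and $n\|q_{\gamma_n^\circ}-p\|_1\to0$. With probability tending to one, every regular $\gamma$ with $BIC(\gamma)\le BIC(\gamma_n^\circ)+1$ satisfies*

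$$M\le2M^\circ+C\qquad\text{and}\qquad\|q_\gamma-p\|_1\le n^{-1/3}.$$

*Proof.* Put $\Lambda(q)=\sum_i\log(q/p)(W_i)$. We have $E|\exp\Lambda(q_{\gamma_n^\circ})-1|\le n\|q_{\gamma_n^\circ}-p\|_1\to0$. So, with probability tending to one, $\Lambda(q_{\gamma_n^\circ})\ge-1$, $\max_i|W_i|\le n$ and $\sum_i\log p(W_i)\ge-Cn$. On this event, every $\gamma$ under consideration satisfies

$$\Lambda(q_\gamma)\ge\tfrac12(M-M^\circ)\log n-2.\tag{2.1}$$

*Step 1: discretization.* Since $q_\gamma\le n$, (2.1) gives $M\le3n$. It also gives $\max_iq_\gamma(W_i)\ge c$. Regularity implies $q_\gamma\le(n/\|\Gamma\|)^{1/2}$. It also implies $q_\gamma\le n^{1/2}M/a_j$, because the beta densities of degree $m_j$ are bounded by $m_j+1$. Hence $\|\Gamma\|\le Cn$ and $a_j\le Cn^{3/2}$. Then $|b|\le n^2$, since otherwise $q_\gamma(W_i)\le ne^{-cn^3}$ for all $i$.

On this range of $(a,b,\Gamma)$, the normal law with mean $(a_1s_1+b_1,a_2s_2+b_2)$ and variance $\Gamma$ is $n^C$-Lipschitz in total variation, uniformly in $s\in[0,1]^2$. Its log-density at any $|w|\le n$ is $n^C$-Lipschitz too. We can therefore move $(a,b,\Gamma)$ to a nonrandom net of polynomial size, changing $\Lambda(q_\gamma)$ by at most 1 and $q_\gamma$ by at most $1/n$ in $L^1$. A *cell* consists of a net point and a pair of degrees with $M\le3n$. There are at most $n^{C_0}$ cells, for some constant $C_0$.

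Within a cell, write $q_\theta$ for the density, where $\theta$ ranges over the simplex $\Theta_0$. Define

$$\bar q_\theta=(1-1/n)q_\theta+p/n,\qquad\ell(\theta)=\Lambda(\bar q_\theta),\qquad H(\theta)=1-\int(p\bar q_\theta)^{1/2}.$$

The function $\ell$ is concave and $H$ is convex. By (2.1), the weight vector $\theta_*$ of $\gamma$ satisfies

$$\ell(\theta_*)\ge\tfrac12(M-M^\circ)\log n-5.\tag{2.2}$$

Let $\mu$ be the uniform law on a compact convex subset of $\Theta_0$ that contains $\theta_*$. For $g\ge0$ and $0<\epsilon<1$, a change of variables gives

$$\int g\,d\mu\ge\epsilon^M\int g\big((1-\epsilon)\theta_*+\epsilon\theta\big)\,d\mu(\theta).\tag{2.3}$$

*Step 2: localization.* Let $\mu_0$ be uniform on $\Theta_0$. We have $Ee^{\ell(\theta)/2}=(1-H(\theta))^n\le e^{-nH(\theta)}$. By Markov's inequality, with probability at least $1-1/n$, all cells satisfy $\int e^{\ell/2+nH}d\mu_0\le n^{C_0+1}$.

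Take $\epsilon=1/n$ and $\theta'=(1-\epsilon)\theta_*+\epsilon\theta$. Then $\bar q_{\theta'}\ge(1-1/n)\bar q_{\theta_*}$. This gives $\ell(\theta')\ge\ell(\theta_*)-2$ and, by the triangle inequality for the Hellinger distance, $H(\theta')\ge H(\theta_*)/2-1/n$. So (2.3) yields $\ell(\theta_*)+nH(\theta_*)\le CM\log n$. Together with (2.2),

$$nH(\theta_*)\le C_1(M+M^\circ)\log n.\tag{2.4}$$

*Step 3: overfitting.* Suppose $M>M^\circ$. Then $\theta_*$ belongs to the nonrandom convex set $\Theta_1=\{\theta:nH(\theta)\le2C_1M\log n\}$. Let $\mu_1$ be uniform on $\Theta_1$, and put $\bar\ell=\int\ell\,d\mu_1$ and $\lambda=1/\log n$. For $x\ge1/n$,

$$x^{-\lambda}-1+\lambda(x-1)\le C(\sqrt x-1)^2.$$

This follows from $x^{-\lambda}\le e$ for $x\le1/2$, from Taylor's formula on $[1/2,2]$, and from $x-1\le C(\sqrt x-1)^2$ for $x\ge2$. Taking $x=\bar q_\theta/p$, we obtain $Ee^{-\lambda\ell(\theta)}\le e^{CnH(\theta)}$. Jensen's inequality then gives $Ee^{-\lambda\bar\ell}\le e^{CM\log n}$. Also $Ee^{\ell(\theta)}=1$. Hence, with probability at least $1-2/n$, all cells with nonempty $\Theta_1$ satisfy

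$$\bar\ell\ge-CM(\log n)^2,\qquad\int e^\ell\,d\mu_1\le n^{C_0+1}.$$

Apply (2.3) with $\epsilon=(\log n)^{-2}$. Concavity and Jensen's inequality give

$$(1-\epsilon)\ell(\theta_*)+\epsilon\bar\ell\le2M\log\log n+(C_0+1)\log n.$$

Thus $\ell(\theta_*)\le(M/4+C)\log n$, and (2.2) implies $M\le2M^\circ+C$.

In all cases (2.4) now gives $H(\theta_*)\le C(\log n)^3/n$. The proof is completed by the bound $\|q_\gamma-p\|_1\le\{8H(\theta_*)\}^{1/2}+3/n$. □

## 3. Consistency for equal degrees

**Theorem 3.1.** *There is an absolute constant $\kappa>0$ such that, for every compactly supported $P$ and every positive definite $\Sigma$, a balanced estimator satisfies*

$$\|\hat\Sigma-\Sigma\|=O_P\big((\log n)^{-\kappa}\big).$$

*The same holds for a regular BIC estimator in the univariate model.*

Two lemmas are needed. The first shows that a Bernstein law can imitate a normal law with a degree proportional to the number of matched moments.

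**Lemma 3.1.** *There are absolute integers $A,A'\ge2$ with the following property. Let $K\ge1$ be an integer, $L=2A\sqrt K$ and $|x|\le L/2$. There is a Bernstein law $G_x$ of degree $A'K$ on $[-L,L]$, depending continuously on $x$, that has the same first $K$ moments as $N(x,1)$ and satisfies $\|G_x-N(x,1)\|_1\le e^{-K}$.*

*Proof.* Let $\mathcal C_m$ be the cone generated by $(L+y)^k(L-y)^{m-k}$, $0\le k\le m$. Its members with integral one on $[-L,L]$ are the Bernstein densities of degree $m$. Moreover, $\mathcal C_m\subset\mathcal C_{m+1}$ and $\mathcal C_m\mathcal C_{m'}\subset\mathcal C_{m+m'}$.

The polynomial $V(y)=(L^2-y^2)/2+|x|L+xy$ lies in $\mathcal C_2$ and is at most $3L^2/2$ on $[-L,L]$. The density $\phi_1(y-x)$ is proportional to $e^{V(y)}$. Put $J=4L^2$ and

$$w(y)=1_{[-L,L]}(y)\,e^{-V(y)}\sum_{j=0}^JV(y)^j/j!.$$

Then $0\le w\le1$, and on $[-L,L]$ the function $\phi_1(y-x)w(y)$ belongs to $\mathcal C_{2J}$. On that interval, the Poisson tail bound gives $1-w\le e^{(e-1)V-J}\le e^{-L^2}$. Consequently

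$$\int\phi_1(y-x)\{1-w(y)\}\,dy\le3e^{-A^2K/2}.\tag{3.1}$$

It remains to correct the moments. Let $h_j$ be the orthonormal Hermite polynomials for $\phi_1$, and let $h_j^+$ be obtained from $h_j$ by taking absolute values of its coefficients. The identity $\sum_jh_j^+(u)t^j/\sqrt{j!}=e^{tu+t^2/2}$ at $t=\sqrt K$ gives

$$h_j^+(u)\le e^{\sqrt Ku+K/2},\qquad u\ge0,\quad j\le K.\tag{3.2}$$

For $0\le i,j\le K$, define $\Xi_{ij}=\int(h_ih_j\phi_1)(y-x)\{1-w(y)\}\,dy$. By (3.1), (3.2) and the Cauchy–Schwarz inequality, $|\Xi_{ij}|\le3e^{(5-A^2/4)K}$. So $\|\Xi\|\le e^{-A^2K/5}$ if $A$ is large.

Let $\iota=(1,0,\dots,0)^\top$ and $\xi=(I-\Xi)^{-1}\iota-\iota$. Write $r(y)=\sum_j\xi_jh_j(y-x)=\sum_ir_iy^i$. For large $A$,

$$\sum_i|r_i|L^i\le\sum_j|\xi_j|\,h_j^+(3L/2)\le2(K+1)e^{(-A^2/5+3A+1/2)K}\le e^{-2K}.\tag{3.3}$$

Expanding $L$ and $y$ in terms of $L+y$ and $L-y$ shows that $L^i\pm y^i\in\mathcal C_i$. Hence (3.3) implies $1+r\in\mathcal C_K$.

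Let $G_x$ have density $\phi_1(y-x)w(y)\{1+r(y)\}$. The choice of $\xi$ gives $\int h_i(y-x)\,dG_x(y)=1\{i=0\}$ for $i\le K$. Thus $G_x$ is a Bernstein law with the required moments, of degree $2J+K=(32A^2+1)K$. By (3.1) and (3.3), its distance from $N(x,1)$ is at most $3e^{-A^2K/2}+e^{-2K}\le e^{-K}$. □

The second lemma shows that a candidate of low degree cannot absorb much of the error variance. Recovering latent moments through Hermite polynomials, as we do in its proof, is a standard device; see [14].

**Lemma 3.2.** *There is a constant $C_*$, depending only on $\Sigma$ and $R$, with the following property. Suppose $\|q_\gamma-p\|_1\le\eta\le1/2$. Then $\|\Gamma\|\le C_*$. Moreover, for every unit vector $v$, with $d=\sum_{j:v_j\ne0}(m_j+1)$, and every real $K\ge512d$,*

$$|v^\top(\Sigma-\Gamma)v|\le C_*\big(K^{-1}+\eta^{1/K}\big).$$

*Proof.* All constants here depend only on $\Sigma$ and $R$. A ball of radius $C$ has probability at least $3/4$ under $p$, and hence at least $1/2$ under $q_\gamma$. This bounds $\|\Gamma\|$. The second claim is then trivial if $\eta\ge4^{-d-1}$, so assume $\eta<4^{-d-1}$. After rounding down, we may also assume that $K$ is an even integer.

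Let $Y\sim Q_\gamma$, and let $r$ be the maximum of $|v^\top y|$ on the rectangle of $\gamma$. Shrink the rectangle by a factor $1/4$ towards a maximizing corner. On the smaller rectangle $|v^\top y|\ge r/2$, and only coordinates with $v_j\neq0$ matter. So

$$\Pr(|v^\top Y|\ge r/2)\ge4^{-d}.\tag{3.4}$$

The set $\{|v^\top w|\ge r/2\}$ therefore has probability at least $4^{-d}/2$ under $q_\gamma$, and at least $4^{-d-1}$ under $p$. Since $p$ has normal tails, $r\le C\sqrt d$.

Put $\delta=v^\top(\Sigma-\Gamma)v$ and $s^2=\min(v^\top\Sigma v,v^\top\Gamma v)$, and define

$$X'=v^\top X+\delta_+^{1/2}Z,\qquad Y'=v^\top Y+\delta_-^{1/2}Z.$$

The laws of $X'+sZ'$ and $Y'+sZ'$ are the projections of $p$ and $q_\gamma$ on $v$. The polynomial $\pi_k(w)=E(w+\mathrm isZ)^k$ satisfies $E\pi_k(x+sZ')=x^k$. For $k\ge d$, its $L^2$ norm under either projection is at most $(C\sqrt k)^k$. By the Cauchy–Schwarz inequality, $|EX'^k-EY'^k|\le\eta^{1/2}(C\sqrt k)^k$. Writing $|\cdot|_k$ for the $L^k$ norm of a random variable, we obtain

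$$\big||X'|_k-|Y'|_k\big|\le\epsilon:=C\sqrt K\,\eta^{1/(2K)}\qquad\text{for even }k\in[d,K].\tag{3.5}$$

For even $k$, we have $\sqrt k/2\le|Z|_k\le\sqrt k$, and adding an independent variable to a multiple of $Z$ cannot decrease its $L^k$ norm. If $\delta<0$, it follows that $\frac12\sqrt{|\delta|K}\le|Y'|_K\le2R+\epsilon$, which proves the claim.

If $\delta\ge0$, then (3.4) and (3.5) give $r/4\le|Y'|_{2d}\le2R+\sqrt{2d\delta}+\epsilon$. Since $K\ge512d$,

$$\tfrac12\sqrt{\delta K}\le|X'|_K\le r+\epsilon\le8R+\tfrac14\sqrt{\delta K}+5\epsilon,$$

and the claim follows again. □

*Proof of Theorem 3.1.* We construct a small candidate by moment matching, in the spirit of [8]. Let $K=\lceil3\log n/\log\log n\rceil$ and $s=R/(A\sqrt K)$. For $|x|\le R$, let $G_x^s$ be the image of $G_{x/s}$ under multiplication by $s$. It is a Bernstein law on $[-2R,2R]$ with the same first $K$ moments as $N(x,s^2)$. Both laws have absolute moment of order $K+1$ at most $(2R)^{K+1}$.

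Put $\lambda=\lambda_{\min}(\Sigma)/2$. Taylor's formula in $L^1$ for translates of $\phi_\lambda$, together with $\|\phi_\lambda^{(k)}\|_1\le\lambda^{-k/2}\sqrt{k!}$, gives

$$\|\{G_x^s-N(x,s^2)\}*\phi_\lambda\|_1\le\frac{2(2R/\sqrt\lambda)^{K+1}}{\sqrt{(K+1)!}}=n^{-3/2+o(1)}.$$

Define $\gamma_n^\circ$ by $Q^\circ=\int G^s_{x_1}\otimes G^s_{x_2}\,dP(x)$ and $\Gamma^\circ=\Sigma-s^2I$. Both degrees equal $A'K$. Since $\Gamma^\circ\succeq\lambda I$, the last display applies to each coordinate and gives $\|q_{\gamma_n^\circ}-p\|_1\le n^{-3/2+o(1)}$.

By Lemma 2.1, with probability tending to one, a balanced estimator has $\hat m_1+1=\hat m_2+1\le2A'K$ and $\|q_{\hat\gamma}-p\|_1\le n^{-1/3}$. Lemma 3.2, with $2048A'K$ in place of $K$, gives the result with $\kappa=1/(20000A')$. In one dimension, the proofs of Lemmas 2.1 and 3.2 and the present argument apply with the second coordinate deleted. □

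## 4. Inconsistency

We now allow the degrees to differ. From here on, $R=1$ and $X$ has a density $f$. Consider the following conditions.

**(C1)** On $[-1,1]^2$, $f(x)=\sum_{k=0}^dc_k(x_1)x_2^k$ for some $d$ and some continuous functions $c_k$, and $f(\pm1,x_2)>0$ for all $|x_2|\le1$.

**(C2)** There is a point $x^\circ\in(-1,1)^2$, near which $f$ is twice continuously differentiable, such that $f(x^\circ)=0$ and $\partial_j^2f(x^\circ)>0$ for $j=1,2$.

Both hold for $f(x)=\frac38(x_1^2+x_2^2)$, which is continuous on a rectangular support, as required in [9].

**Theorem 4.1.** *Assume (C1) and (C2), and let $\Sigma$ be positive definite. There is a constant $c>0$ such that every BIC estimator satisfies*

$$\Pr(\|\hat\Sigma-\Sigma\|\ge c)\to1.$$

*For a regular BIC estimator, the distance from $\hat\Sigma$ to the set $\{\Sigma-\delta E_i:\delta\ge c,\ i=1,2\}$ tends to zero in probability.*

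A regular estimator thus recovers the covariance $\sigma_{12}$ but underestimates one of the two variances. It therefore exaggerates any nonzero correlation.

We prepare the proof with an observation and two lemmas. Call a sequence of candidates $\gamma_n$, indexed by an infinite set of sample sizes, *accurate* if $\|q_{\gamma_n}-p\|_1\le n^{-1/3}$. Put $\Delta_n=\Sigma-\Gamma_n$, which is bounded by Lemma 3.2. For an accurate sequence,

$$\Delta_n\to\Delta\quad\Longrightarrow\quad\Delta\succeq0\ \text{ and }\ Q_{\gamma_n}\to P*N(0,\Delta)\text{ weakly}.\tag{4.1}$$

Indeed, by Lévy's continuity theorem, $Q_{\gamma_n}$ converges to a law with characteristic function $Ee^{\mathrm it^\top X}e^{-t^\top\Delta t/2}$. If $v^\top\Delta v<0$, the bounded variable $v^\top X$ would have a nondegenerate normal convolution factor, which is impossible.

**Lemma 4.1.** *Assume (C2). For an accurate sequence, put $\tau_n=2\|\Delta_n\|+(\log n)^{-2/3}$. Then $\liminf\tau_n(m_{j,n}+1)>0$ for $j=1,2$.*

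*Proof.* We drop the index $n$. Suppose that $\tau(m_j+1)\to0$ along a subsequence. Then $Q_\gamma\to P$ by (4.1). By (C2), $X_j$ has mass on both sides of $x_j^\circ$. So, for some $\rho>0$, the $j$-th side of the rectangle of $\gamma$ eventually contains $[x_j^\circ-3\rho,x_j^\circ+3\rho]$.

Let $g$ and $F$ be the densities of $Q_\gamma*N(0,\tau I)$ and $P*N(0,\tau I+\Delta)$. Their Fourier transforms differ by at most $\min(n^{-1/3}e^{C|t|^2},2e^{-\tau|t|^2/4})$. Splitting the inversion integral at $|t|^2=(\log n)/(6C)$ gives

$$\sup|g-F|\le Cn^{-1/6}\log n+C\tau^{-1}e^{-c\tau\log n}=o(\tau).\tag{4.2}$$

Let $\tilde g$ be obtained from $g$ by restricting the normal kernel in coordinate $j$ to $[-\rho,\rho]$. Then $\sup|g-\tilde g|\le\tau^{-1}e^{-\rho^2/(2\tau)}=o(\tau)$.

Each rescaled beta density $\beta$ in coordinate $j$ satisfies $(\log\beta)''\ge-m_j/\rho^2$ within distance $2\rho$ of $x_j^\circ$. In that range, $\beta(y+h)^2\le e^{m_jh^2/\rho^2}\beta(y)\beta(y+2h)$. The weights are nonnegative, so the Cauchy–Schwarz inequality yields

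$$\tilde g(x^\circ+he_j)^2\le e^{m_jh^2/\rho^2}\,\tilde g(x^\circ)\,\tilde g(x^\circ+2he_j),\qquad0<h\le\rho/2.\tag{4.3}$$

The point $x^\circ$ minimizes $f$, so the gradient vanishes there and the Hessian $\Omega$ is positive semidefinite. For fixed $t$, Taylor's formula gives

$$F(x^\circ+t\sqrt\tau e_j)=\tau\{\Omega_{jj}t^2/2+\omega+o(1)\},$$

where $\omega=\frac12\operatorname{tr}\{\Omega(I+\Delta/\tau)\}\in[0,\operatorname{tr}\Omega]$. Take $h=t\sqrt\tau$ in (4.3), use (4.2), and let $n\to\infty$. We obtain

$$(\Omega_{jj}t^2/2)^2\le(\operatorname{tr}\Omega)(2\Omega_{jj}t^2+\operatorname{tr}\Omega).$$

Since $\Omega_{jj}>0$, this fails for large $t$. □

Next we measure the degree that is needed in the second coordinate after smoothing the first. On $[-1,1]$, let

$$\psi_{k,m}(y)=\binom mk\Big(\frac{1+y}2\Big)^k\Big(\frac{1-y}2\Big)^{m-k}.$$

For $\delta>0$, let $D(\delta)\le\infty$ be the least $m$ for which

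$$P*N(0,\delta E_1)=\sum_{k=0}^m\nu_k(dx_1)\,\psi_{k,m}(x_2)\,dx_2$$

on $\mathbb R\times[-1,1]$, with nonnegative measures $\nu_k$. Put $\delta_*=\sigma_1^2-\sigma_{12}^2/\sigma_2^2$, the largest $\delta$ for which $\Sigma-\delta E_1\succeq0$.

**Lemma 4.2.** *Assume (C2), and suppose that $D(\delta_0)<\infty$ for some $\delta_0\in(0,\delta_*)$. There is a constant $C_2$, depending only on $\Sigma$ and $\delta_0$, with the following properties. Put $B=C_2\{D(\delta_0)+1\}$, and let $\mathcal G_n$ be the set of regular candidates with $M\le B\log n$ and $\|q_\gamma-p\|_1\le n^{-1/3}$.*

*(a) With probability tending to one, a BIC estimator lies in $\mathcal G_n$ or has $\lambda_{\min}(\hat\Sigma)<1/n$.*

*(b) Suppose $\gamma_n\in\mathcal G_n$ and $\Gamma_n\to\Gamma$ along a subsequence. Then $\Gamma=\Sigma-\delta E_i$ for some $\delta>0$ and some $i$. For $j\ne i$, the density of $X_j$ is a polynomial on an interval and vanishes elsewhere. If $i=1$, then $\delta\le\delta_*$ and*

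$$D(\delta)+1\le1536\,B\log(C_*/\delta).\tag{4.4}$$

*Proof.* (a) Put $\delta'=(\delta_0+\delta_*)/2$ and $s^2=\delta'-\delta_0$. The law $P*N(0,\delta'E_1)$ is a mixture of products of $N(x,s^2)$ with Bernstein laws of degree $D(\delta_0)$ on $[-1,1]$. In this mixture, $x$ has the law of $X_1+\sqrt{\delta_0}Z$.

If $|x|\le sA\sqrt K$, replace $N(x,s^2)$ by the image of $G_{x/s}$ under multiplication by $s$. Otherwise, replace it by the image of $G_0$. The result is the latent law of a candidate with degrees $(A'K,D(\delta_0))$. The total variation error is at most

$$e^{-K}+2\Pr(|X_1+\sqrt{\delta_0}Z|>sA\sqrt K).$$

This is at most $n^{-2}$ for $K=\lceil C\log n\rceil$, where $C$ depends only on $\Sigma$ and $\delta_0$. Complete the candidate with the positive definite matrix $\Sigma-\delta'E_1$, and apply Lemma 2.1.

(b) We pass to further subsequences without comment. Choose $\{i,j\}=\{1,2\}$ so that $m_j\le m_i$. Then

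$$m_j+1\le(B\log n)^{1/2},\qquad m_1+m_2+2\le\frac{2B\log n}{m_j+1}.$$

Apply Lemma 3.2 with $K=\max\{1024B\log n/(m_j+1),(\log n)^{2/3}\}$. It gives

$$\tau_n\le C\{(\log n)^{-2/3}+e^{-cm_j}\}.$$

If $m_j\to\infty$, then $\tau_n(m_j+1)\to0$, contrary to Lemma 4.1. So we may take $m_j$ constant, and Lemma 4.1 then shows that $\Delta=\Sigma-\Gamma\ne0$. Lemma 3.2 with $v=e_j$ and $K=(\log n)^{1/2}$ gives $\Delta_{jj}=0$. Since $\Delta\succeq0$ by (4.1), we conclude that $\Delta=\delta E_i$ with $\delta>0$.

By (4.1), $Q_{\gamma_n}\to P*N(0,\delta E_i)$. Each end quarter of the $j$-th side of the rectangle carries mass at least $4^{-m_j-1}$. Tightness therefore bounds the endpoints of that side, and we may assume that they converge. The limiting interval is nondegenerate because $X_j$ has a density.

Now $Q_{\gamma_n}$ is a sum of $m_j+1$ products, each of a beta law in coordinate $j$ and a nonnegative measure in coordinate $i$. These measures are tight, so the limit has the same form. In particular, $X_j$ has a Bernstein law on the limiting interval.

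If $i=1$, that interval is the support of $X_2$, which is $[-1,1]$ because $D(\delta_0)<\infty$. Hence $D(\delta)\le m_2$. Also $\delta\le\delta_*$, since $\Gamma\succeq0$. Finally, apply Lemma 3.2 with $v=e_1$ and $K=512B\log n/(m_2+1)$. In the limit it gives $\delta\le C_*\exp\{-(m_2+1)/(1536B)\}$, which implies (4.4). □

To evaluate $D$, we use two elementary facts about coefficients in the basis $(\psi_{k,m})_k$; see [12] for the classical theory of such representations. First, raising the degree replaces the coefficients by convex combinations of them. Second,

$$\Big(\frac{1+y}2\Big)^r=\sum_{k=0}^m\frac{k(k-1)\cdots(k-r+1)}{m(m-1)\cdots(m-r+1)}\,\psi_{k,m}(y),\qquad r\le m.\tag{4.5}$$

Suppose that $f$ is a polynomial of bounded degree in $x_2$. Then the *sections*

$$x_2\mapsto\int f(y,x_2)\phi_\delta(x_1-y)\,dy$$

are polynomials that depend continuously on $x_1$. In this case, $D(\delta)\le m$ exactly when every section is a nonnegative combination of the $\psi_{k,m}$.

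*Proof of Theorem 4.1.* Fix $\delta_0\in(0,\delta_*)$ and divide each section by $\int_{-1}^1\phi_{\delta_0}(x_1-y)\,dy$. By (C1), the resulting polynomials are strictly positive on $[-1,1]$ and converge to $f(\pm1,\cdot)$ as $x_1\to\pm\infty$. With these two limits they form a compact family of strictly positive polynomials of bounded degree. By (4.5), the degree $m$ coefficients of a member $\pi$ are $\pi(2k/m-1)+O(1/m)$, uniformly in $\pi$ and $k$. They are all positive for large $m$, so $D(\delta_0)<\infty$.

Let $\mathcal L$ be the set of all subsequential limits of matrices $\Gamma_n$ with $\gamma_n\in\mathcal G_n$. These matrices are bounded. Hence $\mathcal L$ is compact, and the distance from $\Gamma$ to $\mathcal L$ tends to zero uniformly over $\mathcal G_n$. By Lemma 4.2(b) and compactness,

$$\mathcal L\subset\{\Sigma-\delta E_i:\delta\ge2c,\ i=1,2\}$$

for some $c\in(0,\lambda_{\min}(\Sigma)/2)$. If $\lambda_{\min}(\hat\Sigma)<1/n$, then $\|\hat\Sigma-\Sigma\|\ge c$ as well. Both claims now follow from Lemma 4.2(a). □

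## 5. Size and prevalence of the bias

The bias can come arbitrarily close to the largest value compatible with a variance matrix. Define the singular matrix

$$\Sigma_*=\Sigma-\delta_*E_1=\begin{pmatrix}\sigma_{12}^2/\sigma_2^2&\sigma_{12}\\ \sigma_{12}&\sigma_2^2\end{pmatrix}$$

and the event

$$\mathcal A_n(\epsilon)=\{\|\hat\Sigma-\Sigma_*\|\le\epsilon\}\cup\{\lambda_{\min}(\hat\Sigma)<1/n\}.$$

The second set is empty for a regular estimator. Let $\mathcal F$ be the complete metric space of probability densities on $[-1,1]^2$ with the $L^1$ distance. Put $u_d(y)=\{(1+y)^d+(1-y)^d\}/2$.

**Theorem 5.1.** *Fix a positive definite $\Sigma$ and a sequence of BIC estimators.*

*(i) For every $\epsilon>0$, the densities for which $\Pr\{\mathcal A_n(\epsilon)\}\to1$ are dense in $\mathcal F$. They include one proportional to $e^{-x_1}\{u_d(x_2)-1+\alpha x_1^2\}$, for some $\alpha>0$ and some even $d$.*

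*(ii) For every $f$ in a dense $G_\delta$ subset of $\mathcal F$, there is a subsequence of sample sizes along which $\lambda_{\min}(\hat\Sigma)\to0$ in probability. If the estimators are regular, then $\hat\Sigma\to\Sigma_*$ in probability along this subsequence. If also $\sigma_{12}\ne0$, the estimated error correlation tends to $\operatorname{sign}(\sigma_{12})$ along it.*

The proof uses densities for which $D(\delta)$ drops sharply near a prescribed value. Fix $0<\delta_1<\delta_0$ and $\rho,\zeta\in(0,1]$, and put $z=1-\rho$. Let $\mu(\delta)$ be the variance of $N(0,\delta)$ conditioned on $[-\rho,\rho]$. It is strictly increasing and satisfies $\mu(\delta)\le\delta$. Put $\alpha=1/\mu(\delta_0)$. For even $d\ge2$ and $T>0$, define on $[-1,1]^2$

$$g(x)=e^{-T(x_1-z)}\{u_d(x_2)-1+\alpha(x_1-z)^2\}\,1\{|x_1-z|\le\rho\},\qquad f=(1-\zeta)f_0+\zeta\frac g{\int g}.\tag{5.1}$$

Here $f_0=\sum_{k=0}^{d_0}c_k(x_1)\psi_{k,d_0}(x_2)$ is a fixed density with $c_k\ge0$ that vanishes for $x_1>1-3\rho$. If $\zeta=1$, we omit $f_0$ and set $d_0=0$.

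**Lemma 5.1.** *There is a constant $C_3$, depending only on $\delta_0,\delta_1,\rho$, with the following property. For every even $d>d_0$ and all sufficiently large $T$ (all $T>0$ if $\zeta=1$), the density (5.1) satisfies*

$$D(\delta_0)\le d\qquad\text{and}\qquad D(\delta)+1\ge\frac{d(d-1)}{C_3\delta}\quad\text{for }0<\delta\le\delta_1.$$

*Proof.* The section of $g$ at $x_1$ is a positive multiple of $u_d-1+\alpha v_\delta(t)$. Here $t=(x_1-z)/\delta-T$, and $v_\delta(t)$ is the mean of $y^2$ under the density proportional to $e^{ty-y^2/(2\delta)}$ on $[-\rho,\rho]$. By symmetry, $e^{ty}$ may be replaced by $\cosh(ty)$, which increases with $|y|$. Hence $v_\delta(t)\ge v_\delta(0)=\mu(\delta)$, and in particular $\alpha v_{\delta_0}(t)\ge1$. Both $u_d$ and the sections of $f_0$ have nonnegative coefficients of degree $d$. So $D(\delta_0)\le d$.

Now let $\delta\le\delta_1$ and take $x_1=z+T\delta$. The smoothing kernel at the point $z+y$ is then proportional to $e^{Ty-y^2/(2\delta)}$. The section of $f$ is a positive multiple of

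$$u_d-1+\alpha\mu(\delta)+r,\tag{5.2}$$

where $r$ is the contribution of $f_0$. The density $f_0$ lives on $y\le-2\rho$. Moreover, $\int g\le Ce^{\rho T}$ and $\int_{-\rho}^\rho e^{-y^2/(2\delta)}dy\ge c\sqrt\delta$. So the coefficients of $r$, in every degree at least $d_0$, are at most

$$Ce^{-\rho T}\delta^{-1/2}e^{-2\rho^2/\delta}\le Ce^{-\rho T}\delta.$$

Here $C$ may depend on $d$, but not on $T$ or $\delta$.

Put $\xi=\{1+\alpha\mu(\delta_1)\}/2<1$. For large $T$ and all $\delta\le\delta_1$, the coefficients of $\alpha\mu(\delta)+r$ are at most $\chi=\min\{\xi,(\alpha+1)\delta\}$. If $\zeta=1$, then $r=0$ and this holds for every $T$.

Suppose $D(\delta)<\infty$, and let $m$ be the even member of $\{D(\delta),D(\delta)+1\}$. Then $m\ge d$, because (5.2) has degree $d$. By (4.5) and symmetry, the coefficient of $\psi_{m/2,m}$ in $u_d$ is

$$\prod_{k=0}^{d-1}\frac{m-2k}{m-k}\le\exp\Big\{-\frac{d(d-1)}{2m}\Big\},$$

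where the product is zero if $d>m/2$. The corresponding coefficient of (5.2) is nonnegative, so the right-hand side is at least $1-\chi$. Therefore

$$\frac{d(d-1)}{2m}\le\log\frac1{1-\chi}\le\frac{(\alpha+1)\delta}{1-\xi}.$$

This proves the lemma with $C_3=2(\alpha+1)/(1-\xi)$. □

*Proof of Theorem 5.1.* (i) We may assume $\epsilon<\delta_*$. Take $\delta_1=\delta_*-\epsilon/2$ and $\delta_0=\delta_*-\epsilon/4$, and let $f$ be as in Lemma 5.1. It satisfies (C2) at $(z,0)$, so Lemma 4.2 applies, with $B\le C_2(d+1)$.

On $[z-\rho,z+\rho]$, the density of $X_1$ is $e^{-Tx_1}$ times a nonzero quadratic, which is not a polynomial. So every limit in Lemma 4.2(b) has the form $\Sigma-\delta E_1$ with $0<\delta\le\delta_*$. If $\delta\le\delta_1$, then Lemma 5.1 and (4.4) give

$$\frac{d(d-1)}{d+1}\le1536\,C_2C_3\,\delta\log(C_*/\delta)\le1536\,C_2C_3C_*.$$

The right-hand side depends on neither $d$ nor $T$. Choose $d$ so large that this inequality fails, and then choose $T$ as in Lemma 5.1. Every limit now lies within $\epsilon/2$ of $\Sigma_*$, and Lemma 4.2(a) gives $\Pr\{\mathcal A_n(\epsilon)\}\to1$.

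The choice $\rho=\zeta=T=1$ gives the explicit density in (i). To prove denseness, approximate a given member of $\mathcal F$ by a continuous density, and the latter by its Bernstein polynomial. Remove the strip $x_1>1-3\rho$ for a small $\rho$ and renormalize. This gives an admissible $f_0$ arbitrarily close to the given density. Finally, $\|f-f_0\|_1\le2\zeta$ whatever the values of $d$ and $T$.

(ii) For fixed $n$, the probability of any event is a continuous function of $f\in\mathcal F$. The sets

$$\mathcal O_k=\bigcup_{n\ge k}\big\{f:\Pr\nolimits_f\{\mathcal A_n(1/k)\}>1-1/k\big\}$$

are therefore open, and they are dense by (i). By Baire's theorem, $\bigcap_k\mathcal O_k$ is a dense $G_\delta$ set. For $f$ in this set, there are $n_k\ge k$ with $\Pr_f\{\mathcal A_{n_k}(1/k)\}\to1$. The claims follow from the form of $\Sigma_*$. □

## 6. Discussion and future research

The results do not contradict the fixed-degree theorem of [9]. They show that it cannot be extended to consistency for $\Sigma$ over all continuous densities when BIC chooses both degrees freely. Theorem 3.1 offers a simple remedy, which is to use one common degree. It also supports the first step of the two-step scheme that [9] suggest for computational reasons. For the density $\frac38(x_1^2+x_2^2)$, regular univariate fits estimate both variances consistently, while the joint fit fails.

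Our statements are asymptotic and the constants in the proofs are large. We make no claim about the sample sizes, or the short list of degrees, used in the simulations of [9]. The negative results persist if the degrees are capped at any $\bar m_n$ with $\bar m_n/\log n\to\infty$, since the candidate of Lemma 4.2(a) remains available. The proofs do use the absence of a fixed bound on the fitted rectangle, as in the parameter space of [9].

Genericity in Theorem 5.1 is topological and refers to $L^1$, so it does not exclude consistency on natural smaller classes. For example, a strictly positive polynomial density belongs to a model of fixed degrees. Lemmas 2.1 and 3.2 then show that regular BIC estimators are consistent. We do not know whether they are consistent for every continuous density that is strictly positive on its rectangle. The best exponent $\kappa$ in Theorem 3.1 also remains open.
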